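\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=.8in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}

\begin{document}
\begin{frontmatter}

\title{\textbf{Hybrid Event-Triggered and Impulsive Control for Time-Delay Systems: Stability without Contracting Impulses}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the hybrid event-triggered and impulsive algorithm of Zhang and Gharesifard for nonlinear time-delay systems. Their stability theorem needs a Razumikhin function and impulses that contract it, which in effect requires full actuation. We first prove a Razumikhin criterion that contains their theorem. Under linear growth and power-type Lyapunov bounds, it gives global exponential stability for every linearly bounded jump map, even an expanding one, once the dwell time is below an explicit bound. For dynamics that are Lipschitz on bounded sets, we then obtain a necessary and sufficient condition with no Lyapunov function in it. The \emph{paused system} obeys the continuous closed loop whenever its current state is nonzero. It satisfies an input-to-state stability estimate if and only if the algorithm satisfies the same estimate, semiglobally and up to an arbitrarily small error, for all linearly bounded jump maps and all suitably small thresholds and dwell times. Exponential estimates transfer with no offset, and they do so globally when the dynamics are globally Lipschitz. Examples give the exact dwell-time bound for a scalar class, and show that contracting impulses can destabilize an exponentially stable loop for all small dwell times.
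\end{abstract}
\end{frontmatter}

\section{Introduction}\label{Sec1}

An event-triggered controller keeps its input constant until a state-dependent test asks for a new value. This saves control updates, provided that the updates do not accumulate in finite time, which is known as Zeno behavior. For delay-free systems, Tabuada's relative-threshold rule excludes Zeno behavior under Lipschitz assumptions~\cite{T07,HJT12}.

State delays change the situation. The current state can cross the origin at a nonzero speed, and the same rule then produces Zeno behavior even for a scalar linear equation. Zhang and Gharesifard~\cite{ZG} showed this and proposed a hybrid algorithm, Hybrid-EI, which enforces a dwell time $h$ and applies an impulse whenever an event comes too early. They proved global asymptotic stability (GAS) under two main hypotheses. The closed loop must have a Razumikhin function, and each impulse must contract this function by more than it can grow in time $h$. They left a Lyapunov--Krasovskii counterpart for future work.

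Other results for systems with state delays use different sampling mechanisms. In~\cite{ZGB22,ZGB23}, a decaying function of time is added to the threshold, and a Krasovskii functional gives GAS without Zeno behavior. The bounds obtained there on the inter-event times depend on the initial function, and disturbances are not considered. Linear systems are treated in~\cite{Z23,JZ26}, strict-feedback systems in~\cite{ZLJ21}, and stabilization in the sample-and-hold sense in~\cite{BP21}. Fast time-triggered sampling preserves exponential stability and exponential input-to-state stability (ISS) of globally Lipschitz delay systems~\cite{PF17,DPF19}. None of these schemes involves impulses. In the theory of impulsive delay systems, expanding jumps are usually tolerated by making them rare~\cite{CZ09,LLX11}; see also~\cite{DD26} for impulses triggered by the history. We know of no necessary and sufficient condition for Hybrid-EI.

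In this paper we keep the algorithm of~\cite{ZG} and change the analysis. We use the fact that an impulse can fire only when the current state is small compared with its speed. For small $h$, the impulses therefore act only close to the origin. Their effect does not vanish as $h\to0$, because they can hold the state near the origin while its history runs out. This leads to what we call the paused system.

There are three contributions. First, Theorem~\ref{Th.R} is a Razumikhin criterion that contains the theorem of~\cite{ZG}. Under linear growth and power-type bounds, it needs no contraction from the impulses. Second, for dynamics that are Lipschitz on bounded sets, Theorems~\ref{Th.iff} and~\ref{Th.exp} show that the ISS estimates which Hybrid-EI achieves uniformly over jump maps, in the limit of small thresholds and dwell times, are exactly those of the paused system. These results are semiglobal in general, and global in the globally Lipschitz exponential case. They yield a Krasovskii criterion for functionals with quadratic bounds and a separate point term. Third, we show that the Razumikhin criterion is exact for a scalar class, and that the paused system cannot be replaced by the ordinary closed loop. In the example of~\cite{ZG}, with a suitable threshold, the certified range of $h$ grows from less than $1.23$ to more than $7$.

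\section{Preliminaries}\label{Sec2}

We write $\|\cdot\|$ for the Euclidean norm and use the standard classes $\mathcal K_\infty$ and $\mathcal{KL}$. For $\tau>0$, the space $\mathcal{PC}_\tau$ consists of the piecewise continuous, right-continuous functions $[-\tau,0]\to\R^n$, with the supremum norm $\|\cdot\|_\tau$. As usual, $x_t(s)=x(t+s)$, and $\mathrm D^+$ is the upper right Dini derivative. We study the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\dot x(t)=F(t,x_t,x(t_i))+d(t), & t\in[t_i,t_{i+1}),\\
x(t_{i+1})=G(x(t_{i+1}^-)), & \text{if } t_{i+1}=t_i+h,\\
x_{t_0}=\varphi\in\mathcal{PC}_\tau,
\end{array}\right.
\end{equation}
where $t_0\ge0$, $F(t,0,0)=0$, $G(0)=0$, and $d$ is a measurable disturbance with essential supremum $\|d\|_\infty<\infty$. The setting of~\cite{ZG} is
\[
F(t,\phi,\xi)=f(t,\phi)+Bk(\xi),\qquad G(x)=x+Bg(x),\qquad d=0,
\]
with feedback law $k$ and impulsive law $g$.

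We assume that $t\mapsto F(t,x_t,\xi)$ is measurable for piecewise continuous $x$. We also assume that, for fixed $\xi$, the differential equation has unique solutions, which can be continued while they stay bounded. The latter property is automatic under Assumption~\ref{A2} below. Statements about a solution refer to its maximal interval of existence.

The update times are generated from a dwell time $h>0$ and a threshold $\vartheta\in\mathcal K_\infty$. Given $t_i$, let $\hat x$ be the continuation of $x$ with the sample $x(t_i)$ held and no jump. Put $\e(t)=x(t_i)-\hat x(t)$ and
\[
\bar t_{i+1}=\inf\{t\ge t_i \mid \|\e(t)\|\ge\vartheta(\|\hat x(t)\|)\},\qquad \inf\emptyset=\infty .
\]

\noindent\textbf{Hybrid-EI}~\cite{ZG}.
\begin{itemize}
\item[1.] If $\bar t_{i+1}>t_i+h$, then $t_{i+1}=\bar t_{i+1}$ and the state does not jump. We call $[t_i,t_{i+1})$ a \emph{regular interval}.
\item[2.] If $\bar t_{i+1}\le t_i+h$, then $t_{i+1}=t_i+h$ and $x(t_{i+1})=G(\hat x(t_{i+1}))$. We call $[t_i,t_{i+1})$ an \emph{impulse interval}.
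\end{itemize}
In both cases $x=\hat x$ on $[t_i,t_{i+1})$ and $t_{i+1}-t_i\ge h$, so there is no Zeno behavior. For $G=\mathrm{id}$ the algorithm is event-triggered control with a waiting time, as in~\cite{SF16}.

\begin{assumption}\label{A1}
There are a function $V$, functions $\alpha_1,\alpha_2,\chi\in\mathcal K_\infty$ and constants $q>1$, $c>0$ such that $\alpha_1(\|x\|)\le V(t,x)\le\alpha_2(\|x\|)$ and the following holds. Along solutions with $d=0$, the function $v(t)=V(t,x(t))$ is piecewise continuous and right-continuous, jumps only where $x$ does, and satisfies $\mathrm D^+v(t)\le-cv(t)+\chi(\|\e(t)\|)$ whenever
\begin{equation}\label{raz}
qv(t)\ge v(t+s)\quad\text{for all } s\in[-\tau,0].
\end{equation}
The threshold is $\vartheta=\chi^{-1}\circ(\sigma\alpha_1)$ with $0<\sigma<c$.
\end{assumption}

This is the Razumikhin-type ISS hypothesis of~\cite{ZG}, which goes back to~\cite{Teel98}. The result we improve is the following.

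\begin{theorem}[{\cite[Theorem 2]{ZG}}]\label{Th.ZG}
Let Assumption~\ref{A1} hold and $d=0$. Suppose that there are $\bar c,\rho>0$ such that, on every impulse interval,
\begin{itemize}
\item[(i)] $\mathrm D^+v(t)\le\bar c\,v(t)$ whenever~\eqref{raz} holds;
\item[(ii)] $v(t_{i+1})\le\rho\,v(t_{i+1}^-)$;
\item[(iii)] $q>1/\rho>e^{\bar ch}$.
\end{itemize}
Then system~\eqref{sys} is GAS.
\end{theorem}

\begin{remark}\label{R.rank}
Condition (iii) forces $\rho<1$. Condition (ii) is checked in practice through the inequality $V(t,G(x))\le\rho V(t,x)$ for all $x$, and then the iterates $G^j(x)$ tend to $0$. If $G(x)=x+Bg(x)$, these iterates stay in the closed set $x+\operatorname{range}B$. Hence $B$ must have rank $n$.
\end{remark}

\section{Stability of the Hybrid Event-Triggered Control Algorithm}\label{Sec3}

We first locate the impulses in the state space. We use this information with a Razumikhin function in Subsection~\ref{S.R}, and without one in Subsection~\ref{S.iff}.

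\subsection{Location of the Impulses}

\begin{lemma}\label{L.loc}
Let $[t_i,t_{i+1})$ be an impulse interval, let $t\in[\bar t_{i+1},t_{i+1}]$, and let $\hat x$ be $P$-Lipschitz on $[t_i,t]$. Then $\|\hat x(t)\|\le(\mathrm{id}+\vartheta^{-1})(Ph)$. If $\vartheta(r)=\theta r$ with $\theta\le1$, then $\|\hat x(t)\|\le P(t-t_i)/\theta$.
\end{lemma}

\begin{proof}
At $\bar t=\bar t_{i+1}$ we have $\vartheta(\|\hat x(\bar t)\|)\le\|\e(\bar t)\|\le P(\bar t-t_i)$. Hence $\|\hat x(t)\|\le\vartheta^{-1}(P(\bar t-t_i))+P(t-\bar t)$, which gives both bounds.
\end{proof}

\subsection{A Razumikhin Criterion}\label{S.R}

\begin{theorem}\label{Th.R}
Let Assumption~\ref{A1} hold and $d=0$. Suppose that there are $a\in(1/q,1]$ and $\kappa\in(0,1)$ with the following property.
\begin{itemize}
\item[(H)] Let $[t_i,t_{i+1})$ be an impulse interval of a solution, $t\in[\bar t_{i+1},t_{i+1}]$ and $N>0$. If $v(t_i)\le aN$ and $v\le N$ on $[t_i-\tau,t)$, then $v(t)\le\kappa N$ when $t<t_{i+1}$, and $v(t)\le\kappa aN$ when $t=t_{i+1}$.
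\end{itemize}
Then system~\eqref{sys} is GAS. More precisely, for every $\lambda\in(0,c-\sigma)$ with $e^{\lambda\tau}\le qa$ and $\kappa e^{\lambda(\tau+h)}<1$,
\begin{equation}\label{decay}
\alpha_1(\|x(t)\|)\le a^{-1}\alpha_2(\|\varphi\|_\tau)e^{-\lambda(t-t_0)},\qquad t\ge t_0 .
\end{equation}
Such $a$ and $\kappa$ exist in each of the following cases.
\begin{itemize}
\item[(a)] Conditions (i)--(iii) of Theorem~\ref{Th.ZG} hold.
\item[(b)] There are $\ell,\omega\in\mathcal K_\infty$ with
\begin{equation}\label{growth}
\|F(t,\phi,\xi)\|\le\ell(\max\{\|\phi\|_\tau,\|\xi\|\}),\qquad \max\{\|x\|,\|G(x)\|\}\le\omega(\|x\|),
\end{equation}
and $\alpha_2\circ\omega\circ(\mathrm{id}+\vartheta^{-1})(h\ell(r))\le\kappa\alpha_1(r)$ for some $\kappa<1$ and all $r\ge0$.
\item[(c)] The bounds~\eqref{growth} hold with $\ell(r)=Lr$ and $\omega(r)=\varrho r$, we have $\alpha_j(r)=a_jr^p$ and $\vartheta(r)=\theta r$ with $\theta\le1$, and
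\begin{equation}\label{hbound}
h<\frac{\theta}{\varrho L}\Big(\frac{a_1}{a_2}\Big)^{1/p}.
\end{equation}
\end{itemize}
In case (c) the system is globally exponentially stable.
\end{theorem}

\begin{proof}
Fix $A>\alpha_2(\|\varphi\|_\tau)/a$ and let $E(t)=Ae^{-\lambda(t-t_0)}$. We prove by induction that
\begin{equation}\label{ind}
v\le E \ \text{ on } [t_0-\tau,t_i],\qquad v(t_i)\le aE(t_i).
\end{equation}
This is clear for $i=0$. Assume it for some $i$.

We claim that $v\le aE$ on $[t_i,\bar t_{i+1})$. Otherwise, let $t^*$ be the infimum of the times in this interval at which $v>aE$. Then $v(t^*)=aE(t^*)$, and $v(t^*+s)\le e^{\lambda\tau}E(t^*)\le qv(t^*)$ for $s\in[-\tau,0]$. Also $\chi(\|\e(t^*)\|)\le\sigma v(t^*)$, because $t^*<\bar t_{i+1}$. Therefore
\[
\mathrm D^+(v-aE)(t^*)\le-(c-\sigma-\lambda)aE(t^*)<0 .
\]
So $v<aE$ immediately to the right of $t^*$, contrary to the definition of $t^*$. The claim follows.

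\underline{Case I:} the interval is regular. The claim covers the whole interval. If $t_{i+1}<\infty$, continuity gives~\eqref{ind} for $i+1$.

\underline{Case II:} the interval is an impulse interval. Put $N=E(t_i-\tau)$. Then $v(t_i)\le aN$, and $\kappa N<E$ on $[t_i,t_{i+1}]$. If $v\ge E$ somewhere on $[\bar t_{i+1},t_{i+1})$, then (H) applies at the first such time $t$ and gives $v(t)\le\kappa N<E(t)$, a contradiction. Hence $v\le E$ before $t_{i+1}$, and (H) gives $v(t_{i+1})\le\kappa aN\le aE(t_{i+1})$.

Thus $v\le E$ as long as the solution exists. The solution is bounded, hence global, and~\eqref{decay} follows by letting $A$ decrease to $\alpha_2(\|\varphi\|_\tau)/a$. It remains to verify (H) in the three cases.

In case (a), choose $a\in(\rho,e^{-\bar ch})$ and $\kappa=ae^{\bar ch}$. Then $a>1/q$ and $\kappa<1$. At every time in $[t_i,t)$ where $v\ge aN$, inequality~\eqref{raz} holds, and so $\mathrm D^+v\le\bar cv$. Integrating from the last time at which $v\le aN$, we get $v\le aNe^{\bar ch}=\kappa N$ on $[t_i,t)$, and also at $t$ if $t<t_{i+1}$. If $t=t_{i+1}$, then (ii) gives $v(t)\le\rho\kappa N\le\kappa aN$.

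In cases (b) and (c), take $a=1$ and $r=\alpha_1^{-1}(N)$. Then $\hat x$ is $\ell(r)$-Lipschitz on $[t_i,t]$, and $\|x(t)\|\le\omega(\|\hat x(t)\|)$ whether or not $t=t_{i+1}$. Lemma~\ref{L.loc} gives $v(t)\le\kappa\alpha_1(r)=\kappa N$, with $\kappa=(a_2/a_1)(\varrho Lh/\theta)^p$ in case (c).
\end{proof}

In case (c), conditions (i)--(iii) are replaced by the linear growth bounds and the single inequality~\eqref{hbound}. This inequality does not involve the delay, and it allows any expansion factor $\varrho$. In particular $g=0$ is admissible, so the rank restriction of Remark~\ref{R.rank} disappears.

\subsection{A Necessary and Sufficient Condition}\label{S.iff}

We now drop Assumption~\ref{A1}, allow disturbances, and use linear thresholds $\vartheta(r)=\theta r$.

\begin{assumption}\label{A2}
For every $R>0$ there is $L_R$ such that
\[
\|F(t,\phi,\xi)-F(t,\psi,\zeta)\|\le L_R\max\{\|\phi-\psi\|_\tau,\|\xi-\zeta\|\}
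\]
for all $t$ and all $\phi,\psi,\xi,\zeta$ of norm at most $R$. We call $F$ globally Lipschitz if $L_R$ can be chosen independently of $R$.
\end{assumption}

\begin{definition}[Paused system]
A function $y:[t_0-\tau,T]\to\R^n$ is a \emph{paused solution} on $[t_0,T]$ with input $d$ if $y_{t_0}\in\mathcal{PC}_\tau$, $y$ is absolutely continuous on $[t_0,T]$, and
\begin{equation}\label{paused}
\dot y(t)=F(t,y_t,y(t))+d(t)\quad\text{for almost every $t\in[t_0,T]$ with } y(t)\ne0 .
\end{equation}
The paused system is \emph{ISS with $(\beta,\gamma)\in\mathcal{KL}\times\mathcal K_\infty$} if every paused solution, for all $0\le t_0<T$, satisfies
\[
\|y(t)\|\le\beta(\|y_{t_0}\|_\tau,t-t_0)+\gamma(\|d\|_\infty),\qquad t\in[t_0,T].
\]
It is \emph{exponentially ISS with constants $(M,\lambda,\Gamma)$}, where $M\ge1$ and $\lambda,\Gamma>0$, if this holds with $\beta(r,t)=Me^{-\lambda t}r$ and $\gamma(r)=\Gamma r$.
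\end{definition}

A paused solution follows the closed loop with continuous feedback, but on reaching the origin it may wait there for any length of time. The definition involves none of $\theta$, $h$ and $G$.

\begin{definition}
A design $(\theta,h,G)$ is \emph{$\delta$-fine} if $0<\theta\le\delta$ and there is $\varrho\ge1$ such that $\|G(x)\|\le\varrho\|x\|$ for all $x$ and $\varrho h\le\delta^2\theta$.
\end{definition}

For any linearly bounded $G$ and any $\theta\le\delta$, the design is $\delta$-fine for all small $h$. We can now state the main results.

\begin{theorem}\label{Th.iff}
Let Assumption~\ref{A2} hold, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$. The following are equivalent.
\begin{itemize}
\item[(A)] The paused system is ISS with $(\beta,\gamma)$.
\item[(B)] For all $R>0$ and $\varepsilon\in(0,1)$ there is $\delta>0$ such that, under every $\delta$-fine design, the solutions of~\eqref{sys} with $\|\varphi\|_\tau,\|d\|_\infty\le R$ are global and satisfy
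\begin{equation}\label{prac}
\|x(t)\|\le\beta(\|\varphi\|_\tau,t-t_0)+\gamma(\|d\|_\infty)+\varepsilon,\qquad t\ge t_0 .
\end{equation}
\item[(C)] For all $R>0$ and $\varepsilon\in(0,1)$ there is a pair $\theta,h\in(0,\varepsilon]$ such that, for every smooth $G$ with $\|G(x)\|\le(1-\theta^2)\|x\|$, the solutions with $\|\varphi\|_\tau,\|d\|_\infty\le R$ satisfy~\eqref{prac}.
\end{itemize}
\end{theorem}

\begin{theorem}\label{Th.exp}
Let Assumption~\ref{A2} hold. The paused system is exponentially ISS with constants $(M,\lambda,\Gamma)$ if and only if the following holds. For all $R>0$ and $\varepsilon\in(0,\lambda)$ there is $\delta>0$ such that, under every $\delta$-fine design, the solutions of~\eqref{sys} with $\|\varphi\|_\tau,\|d\|_\infty\le R$ are global and satisfy
\begin{equation}\label{expest}
\|x(t)\|\le(M+\varepsilon)e^{-(\lambda-\varepsilon)(t-t_0)}\|\varphi\|_\tau+(\Gamma+\varepsilon)\|d\|_\infty,\qquad t\ge t_0 .
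\end{equation}
If in addition $F$ is globally Lipschitz, then $\delta$ can be chosen independently of $R$.
\end{theorem}

The proofs rest on two approximation lemmas. The first turns a solution of~\eqref{sys} into a paused solution. For notational convenience we put $x=0$ before $t_0-\tau$.

\begin{lemma}\label{L.down}
Let Assumption~\ref{A2} hold, $N>0$, $L\ge L_{2N}$, $C=(2+3L)(2L+1)$ and $\delta\le1/C$. Let $x$ be a solution on $[t_0,T]$ under a $\delta$-fine design, and let $t_0\le s<T$. Suppose that $\|d\|_\infty\le N$ and that $\|x\|\le N$ on $[s-\tau-1,T)$. Then there is a paused solution $y$ on $[s,T]$, with an input $\tilde d$, such that $\|y_s\|_\tau\le\|x_s\|_\tau$ and
\[
\|y-x\|\le C\delta N,\qquad \|\tilde d-d\|\le C\delta N\qquad\text{on }[s,T].
\]
\end{lemma}

\begin{proof}
Put $P=(2L+1)N$. Note that $h\le\delta\le1/2$ and $2\delta P\le N$.

Let $\max\{t_0,s-h\}\le t<T$ with $t\in[t_i,t_{i+1})$. On a regular interval, $\|x(t_i)\|\le(1+\theta)\|x(t)\|\le2N$. On an impulse interval, $t_i>s-1$, and so $\|x(t_i)\|\le N$. Hence $\|\dot x(t)\|\le P$ for almost every such $t$. It follows that
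\begin{equation}\label{err}
\|\e(t)\|\le\max\{\theta N,Ph\}\le\delta P,\qquad t\in[s,T).
\end{equation}
Let $s_1<\dots<s_m$ be the impulse times in $(s,T]$, where possibly $m=0$. By Lemma~\ref{L.loc},
\begin{equation}\label{jump}
\|x(s_j^-)\|,\ \|x(s_j)\|\le\varrho Ph/\theta\le\delta^2P,\qquad 1\le j\le m .
\end{equation}

Put $s_0=s$, $z_0=0$, and $z_j=x(s_j)$ for $j\ge1$. Define $y=x$ on $[s-\tau,s)$ and $y=x-z_m$ on $[s_m,T]$. On $[s_j,s_{j+1})$ with $j<m$, define $y$ as follows.
\begin{itemize}
\item If $s_{j+1}-s_j<\delta$, let $y=0$. Here $\|x\|\le\|x(s_{j+1}^-)\|+\delta P\le2\delta P$.
\item If $s_{j+1}-s_j\ge\delta$, let $y=x-l_j$, where $l_j$ is affine with $l_j(s_j)=z_j$ and $l_j(s_{j+1})=x(s_{j+1}^-)$. By~\eqref{jump}, $\|l_j\|\le\delta^2P$ and $\|\dot l_j\|\le2\delta P$.
\end{itemize}
At each of $s_1,\dots,s_m$, both $y$ and its left limit vanish. So $y$ is Lipschitz on $[s,T]$. Since $y(s)\in\{x(s),0\}$, we have $\|y_s\|_\tau\le\|x_s\|_\tau$. Moreover $\|y-x\|\le2\delta P\le N$ everywhere, and $\|\dot y-\dot x\|\le2\delta P$ almost everywhere on $\{y\ne0\}$.

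Let $\tilde d=\dot y-F(t,y_t,y(t))$ on $\{y\ne0\}$ and $\tilde d=d$ elsewhere. By~\eqref{err}, $\|x(t_i)-y(t)\|\le3\delta P$. Therefore $\|\tilde d-d\|\le2\delta P+3L\delta P=C\delta N$.
\end{proof}

The second lemma shows that every paused solution can be imitated using contracting impulses.

\begin{lemma}\label{L.up}
Let Assumption~\ref{A2} hold, and let $y$ be a paused solution on $[t_0,T]$ with input $d$. There is $C'$ with the following property. For all $\theta\in(0,1/8]$ and $h\in(0,1]$, there are a smooth function $\mu:\R^n\to[0,1-\theta^2]$ and an input $\tilde d$ such that the solution of~\eqref{sys} with $G(x)=\mu(x)x$, $\varphi=y_{t_0}$ and input $\tilde d$ satisfies
\[
\|x-y\|\le C'h,\qquad\|\tilde d-d\|\le C'(\theta+h)\qquad\text{on }[t_0,T].
\]
\end{lemma}

\begin{proof}
Let $p(t)=F(t,y_t,y(t))+d(t)$ on $[t_0,T]$, and let $P>0$ be an essential bound for $\|p\|$. For $t>T$ put $p(t)=0$ and $y(t)=y(T)$. An absolutely continuous function has zero derivative almost everywhere on its zero set. So $y$ is $P$-Lipschitz on $[t_0,\infty)$, and $\dot y=p$ almost everywhere on $\{y\ne0\}$.

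We construct the curve $x$ first, and define $\mu$ and $\tilde d$ afterwards. Suppose that $x$ has been defined up to an update time $t_i\le T$, and that $z_i=x(t_i)-y(t_i)$ satisfies
\begin{equation}\label{inv}
\|z_i\|\le Ph .
\end{equation}
This holds for $i=0$. For a vector $w$ with $\|w\|<8\theta P$, consider the $2P$-Lipschitz curve
\[
\hat x(t)=x(t_i)+\int_{t_i}^tp(s)\,ds+\min\{t-t_i,h\}\,w,\qquad t\ge t_i .
\]
Once $w$ is chosen, we apply Hybrid-EI to this curve to get $t_{i+1}$, and put $x=\hat x$ on $[t_i,t_{i+1})$. Let $I=[t_i,t_i+h]$.

\underline{Case I:} $y$ has a zero in $I$. Then $\|y\|\le Ph$ on $I$, so $\|x(t_i)\|\le2Ph$ and $\|\hat x\|\le4Ph$ on $I$. Choose $w$ such that
\begin{equation}\label{w1}
\|\hat x(t_i+h)-x(t_i)\|>4\theta Ph .
\end{equation}
One such choice has length $6\theta P$ and points along $\int_Ip$, or in any direction if this integral is zero. By~\eqref{w1} the threshold is exceeded at $t_i+h$, so we have an impulse interval. Set $x(t_{i+1})=0$. Then~\eqref{inv} holds for $i+1$, and $\|x-y\|\le5Ph$ on $I$.

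\underline{Case II:} $y$ has no zero in $I$. Then $\hat x(t)-y(t)=z_i+(t-t_i)w$ on $I$. Choose $w$ such that
\begin{equation}\label{w2}
\|z_i+hw\|<(1-4\theta)Ph .
\end{equation}
One such choice is $w=-6\theta z_i/h$. By convexity, $\|\hat x-y\|\le Ph$ on $I$.

If the result is an impulse interval, set $x(t_{i+1})=(1-\theta^2)\hat x(t_{i+1})$. The proof of Lemma~\ref{L.loc} applies to any Lipschitz curve and gives $\|\hat x(t_{i+1})\|\le2Ph/\theta$. Hence $\|z_{i+1}\|\le(1-4\theta)Ph+2\theta Ph\le Ph$.

If the result is a regular interval, take a finite $t\in[t_i+h,t_{i+1}]$. After time $t_i+h$, the difference $\hat x-y$ is constant on every interval where $y\ne0$. So if $y$ has no zero in $[t_i+h,t]$, then $\|\hat x(t)-y(t)\|\le Ph$. Otherwise let $t'$ and $t''$ be its first and last zeros there. Then $\hat x(t')=z_i+hw$ and $\hat x(t)-y(t)=\hat x(t'')$. Since $\|\e\|\le\theta\|\hat x\|$ at both times,
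\[
(1-\theta)\|\hat x(t'')\|\le\|x(t_i)\|\le(1+\theta)\|\hat x(t')\| .
\]
Hence $\|\hat x(t)-y(t)\|\le\frac{1+\theta}{1-\theta}(1-4\theta)Ph\le Ph$. In particular, \eqref{inv} holds for $i+1$ if $t_{i+1}<\infty$.

The construction passes $T$ after finitely many steps, and $\|x-y\|\le5Ph$ throughout. Conditions~\eqref{w1} and~\eqref{w2} are open in $w$. We can therefore choose $w$ at each step so that the points $\hat x(t_i+h)$ are pairwise distinct. Then there is a smooth $\mu:\R^n\to[0,1-\theta^2]$ that equals $0$ at the pre-impulse states of Case~I and $1-\theta^2$ at those of Case~II.

Define $\tilde d(t)=\dot x(t)-F(t,x_t,x(t_i))$ for $t\in[t_i,t_{i+1})\cap[t_0,T]$, and $\tilde d=0$ after $T$. Solutions are unique and the algorithm is causal, so $x$ is the required solution on $[t_0,T]$. With $X=\sup\|y\|+5P$ we have $\|x\|\le X$ and $\|\e\|\le\max\{\theta X,2Ph\}$. Consequently $\|\tilde d-d\|\le8\theta P+L_X(7Ph+\theta X)$.
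\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th.iff}]
(A)$\Rightarrow$(B). Let $N=R+\beta(R,0)+\gamma(R)+2$, and take $C$ from Lemma~\ref{L.down} with $L=L_{2N}$. Choose $\delta\le1/C$ so that
\[
C\delta N+\gamma(D+C\delta N)-\gamma(D)\le\varepsilon\quad\text{for all }D\in[0,R].
\]
Let $T>t_0$ lie in the interval of existence, with $\|x\|\le N$ before $T$. Then Lemma~\ref{L.down} with $s=t_0$, together with (A), gives~\eqref{prac} on $[t_0,T]$. In particular $\|x(T)\|\le N-1$. So there is no first time at which $\|x\|\ge N$, and by right-continuity there is no such time at all. The solution is therefore global, and~\eqref{prac} holds for all $t\ge t_0$.

(B)$\Rightarrow$(C). Take $\theta=\min\{\delta,\varepsilon\}$, $h=\theta^3$ and $\varrho=1$.

(C)$\Rightarrow$(A). Let $y$ be a paused solution on $[t_0,T]$, and put $R=\|y_{t_0}\|_\tau+\|d\|_\infty+1$. For small $\varepsilon$, apply Lemma~\ref{L.up} with the pair $\theta,h$ given by (C). Then $\|\tilde d\|_\infty\le R$, and~\eqref{prac} gives
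\[
\|y(t)\|\le\beta(\|y_{t_0}\|_\tau,t-t_0)+\gamma(\|d\|_\infty+2C'\varepsilon)+(1+C')\varepsilon .
\]
Now let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th.exp}]
As $\varepsilon\to0$, the function $(M+\varepsilon)e^{-(\lambda-\varepsilon)t}$ tends to $Me^{-\lambda t}$ uniformly on $[0,\infty)$. So the stated property implies (B) with $\beta(r,t)=Me^{-\lambda t}r$ and $\gamma(r)=\Gamma r$, and the ``if'' part follows from Theorem~\ref{Th.iff}.

Conversely, let the paused system be exponentially ISS. By Theorem~\ref{Th.iff}, for small $\delta$ the solutions in question are global, and $x$ and $d$ are bounded by $N_0=(M+\Gamma)R+1$. Take $L=L_{2N_0}$. If $F$ is globally Lipschitz, take its Lipschitz constant for $L$ instead. In that case all solutions are global by Gronwall's inequality, and $R$ plays no role below.

Put $D=\|d\|_\infty$, $\tau'=\tau+1$ and $X(s)=\sup_{[s-\tau',s]}\|x\|$. For $t_0\le s<t$, apply Lemma~\ref{L.down} with $N=\max\{D,\sup_{[s-\tau',t]}\|x\|\}$; the case $N=0$ is trivial. We get
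\[
\|x(t')\|\le Me^{-\lambda(t'-s)}X(s)+\Gamma D+(1+\Gamma)C\delta N,\qquad t'\in[s,t].
\]
If $(1+\Gamma)C\delta\le1/2$, this implies $N\le2MX(s)+2(1+\Gamma)D$. Substituting back,
\begin{equation}\label{restart}
\|x(t)\|\le\big(Me^{-\lambda(t-s)}+\eta\big)X(s)+(\Gamma+\eta)D,
\end{equation}
where $\eta=2(1+\Gamma)C\delta\max\{M,1+\Gamma\}$.

We finish with a standard iteration over time windows (cf.~\cite{MM15}). Let $\lambda'=\lambda-\varepsilon$ and $\nu=\varepsilon/(2\Gamma+2\varepsilon)$. Choose $T$ large, and then $\delta$ small, so that
\[
(Me^{-\lambda T}+\eta)e^{\lambda'(T+\tau')}\le\nu,\qquad \eta e^{\lambda'T}\le\varepsilon/2 .
\]
Let $E(t)$ be the right-hand side of~\eqref{expest}, defined for all real $t$. Then $\|x\|\le E$ up to time $t_0$, and~\eqref{restart} with $s=t_0$ extends this to $t_0+T$. Suppose that it holds up to $t_0+jT$ with $j\ge1$. For $t\in(t_0+jT,t_0+(j+1)T]$ and $s=t-T$, we have $X(s)\le E(s-\tau')\le e^{\lambda'(T+\tau')}E(t)$. So~\eqref{restart} gives
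\[
\|x(t)\|\le\nu E(t)+(\Gamma+\varepsilon/2)D=\nu E(t)+(1-\nu)(\Gamma+\varepsilon)D\le E(t).
\]
Induction on $j$ completes the proof.
\end{proof}

\begin{remark}
The necessity statements concern estimates that hold uniformly over a class of jump maps. We do not claim that (A) is necessary for one particular $G$, such as the identity, or for one fixed pair $\theta,h$. The maps in (C) are time-invariant strict contractions. They have the form $x+Bg(x)$ whenever $B$ has rank $n$, as in Remark~\ref{R.rank}. The sufficiency statements need no rank condition.
\end{remark}

\subsection{Lyapunov Tests for the Paused System}

Let $V(t,x)$ be continuously differentiable, with $a_1\|x\|^2\le V\le a_2\|x\|^2$ and $\|\nabla_xV\|\le a_3\|x\|$ for positive constants $a_j$. Put
\[
\mathcal LV(t,\phi)=\partial_tV(t,\phi(0))+\nabla_xV(t,\phi(0))\cdot F(t,\phi,\phi(0)).
\]

\begin{corollary}\label{Cor}
Let Assumption~\ref{A2} hold, let $V$ be as above, and let $c>0$. Suppose that one of the following conditions holds.
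\begin{itemize}
\item[(K)] There are functionals $W$ and $H$ with $0\le W(t,\phi)\le a_4\|\phi\|_\tau^2$ and
\[
\mathcal LV(t,\phi)+H(t,\phi)\le-c\big(V(t,\phi(0))+W(t,\phi)\big).
\]
For every piecewise continuous $y$, the function $t\mapsto W(t,y_t)$ is locally absolutely continuous, with derivative at most $H(t,y_t)$ almost everywhere.
\item[(R)] For some $q>1$, we have $\mathcal LV(t,\phi)\le-cV(t,\phi(0))$ whenever $qV(t,\phi(0))\ge V(t+s,\phi(s))$ for all $s\in[-\tau,0]$.
\end{itemize}
Then the paused system is exponentially ISS, and so Hybrid-EI satisfies~\eqref{expest} as described in Theorem~\ref{Th.exp}.
\end{corollary}

\begin{proof}
Let $y$ be a paused solution, $v(t)=V(t,y(t))$ and $D=\|d\|_\infty$. Where $y(t)=0$ the gradient $\nabla_xV$ vanishes, so the failure of the differential equation there does not affect $\dot v$. With $a_5=a_3^2/(2ca_1)$, we get almost everywhere
\[
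\dot v=\mathcal LV(t,y_t)+\nabla_xV\cdot d\le\mathcal LV(t,y_t)+\tfrac c2v+a_5D^2 .
\]
Under (K), the function $U=v+W(t,y_t)$ satisfies $\dot U\le-\frac c2U+a_5D^2$, and the claim follows by integration.

Under (R), let $E(t)=Ae^{-\lambda(t-t_0)}+4a_5D^2/c$, where $A>a_2\|y_{t_0}\|_\tau^2$, $0<\lambda\le c/4$ and $e^{\lambda\tau}\le\sqrt q$. Suppose that $v>E$ somewhere. Then for some $\kappa\in(1,\sqrt q]$ there is a first time $t^*$ with $v=\kappa E$, and a last time $t_*<t^*$ with $v=E$. On $[t_*,t^*]$ we have $v(t+s)\le\kappa e^{\lambda\tau}E(t)\le qv(t)$ for $s\in[-\tau,0]$. Hence $\dot v\le-\frac c4v\le\dot E$ there, which contradicts $v(t^*)>E(t^*)$. So $v\le E$, and the claim follows.
\end{proof}

Condition (K) is a Krasovskii counterpart of Theorem~\ref{Th.ZG}, of the kind asked for in~\cite{ZG}. The splitting into a point term and a history term is the one used in~\cite{LLX11,ZGB22}. Subsection~\ref{S.counter} shows that some restriction beyond stability of the continuous closed loop is unavoidable.

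\section{Illustrative Examples}\label{Sec4}

\subsection{The Exact Dwell-Time Bound for a Scalar Class}

Let $n=1$, $F(t,\phi,\xi)=f(t,\phi)-K\xi$, $d=0$ and $\vartheta(r)=\theta r$. Let $b,K>0$ and $\theta\in(0,1)$, and assume
\begin{equation}\label{class}
|f(t,\phi)|\le b\|\phi\|_\tau,\qquad |G(x)|\le\mu|x|,\qquad \frac{b}{K(1-\theta)}<\mu\le1 .
\end{equation}

\begin{proposition}\label{P.scalar}
Let $h^*=(1+\mu)/(b+\mu K)$. If $h<h^*$, then system~\eqref{sys} is globally exponentially stable for every $\tau$ and all $f,G$ satisfying~\eqref{class}. If $h^*\le h\le\tau$, then for some such $f,G$ it has a nonzero periodic solution.
\end{proposition}

\begin{proof}
Let $h<h^*$. Take $V=|x|$ and $1/\mu<q<K(1-\theta)/b$. Since $\mathrm D^+|x|\le-K|x|+b\|x_t\|_\tau+K|\e|$, Assumption~\ref{A1} holds with $c=K-bq$, $\chi(r)=Kr$ and $\sigma=K\theta$.

We verify (H) with $a=\mu$. At $t=t_i+s$, direct integration and Lemma~\ref{L.loc} give
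\[
|\hat x(t)|\le N\min\{\mu|1-Ks|+bs,\ (b+K)s/\theta\}.
\]
The first entry is less than $1$ for $0<s<h^*$, because $\mu K>b$. The second vanishes at $s=0$. So the minimum has a maximum $\kappa<1$ over $[0,h]$. The jump contributes a further factor $\mu=a$. Thus (H) holds, and Theorem~\ref{Th.R} applies.

Now let $h^*\le h\le\tau$. Scaling $(b,\mu)$ by a factor in $(0,1]$, we find $(b',\mu')$ with $h(b'+\mu'K)=1+\mu'$. Take $t_0=0$, $G(x)=\mu'x$ and $f(t,\phi)=-b'(-1)^{\lfloor t/h\rfloor}\|\phi\|_\tau$. Let $\varphi=1$ on $[-\tau,0)$ and $\varphi(0)=\mu'$. The function
\[
x(ih+s)=(-1)^i\big(\mu'-(b'+\mu'K)s\big),\qquad 0\le s<h,\quad i\ge0,
\]
has $\|x_t\|_\tau=1$ for all $t\ge0$. It crosses zero in each interval $[ih,(i+1)h)$, so each of these is an impulse interval. Hence it solves~\eqref{sys}.
\end{proof}

The example of~\cite{ZG} is $\dot x=-0.1x(t-16)+u$ with feedback $u=-0.2x$ and jump factor $\mu=0.707$. The analysis there requires $h<\ln q/(0.6\sqrt q)\le10/(3e)<1.23$, whatever the impulse strength and threshold. Proposition~\ref{P.scalar} certifies every $h<7.07$ with the same impulses when $\theta\le1/4$. It also certifies every $h<20/3$ with no impulses when $\theta<1/2$.

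\subsection{An Underactuated Nonlinear System}

Consider the machine-tool model from~\cite{ZGB23},
\[
\dot x_1=x_2+x_1^2x_2+u,\qquad \dot x_2=-x_1-0.5x_2-0.3x_1(t-1)-x_1^3,
\]
with feedback $u=-x_1$. By Remark~\ref{R.rank}, no impulse applied through $u$ contracts a Lyapunov function at all states. Take $V=\|x\|^2$ and $W=\int_{-1}^0e^s\phi_1(s)^2ds$, so that $H=-W+\phi_1(0)^2-e^{-1}\phi_1(-1)^2$. Since $0.3<e^{-1}$,
\[
\mathcal LV+H=-\phi_1(0)^2-\phi_2(0)^2-0.6\phi_2(0)\phi_1(-1)-e^{-1}\phi_1(-1)^2-W\le-0.7(V+W).
\]
Corollary~\ref{Cor} applies. On any bounded set of initial functions and disturbances, and for any linearly bounded impulsive law, Hybrid-EI gives exponential ISS with a small threshold and a small constant dwell time.

\subsection{Contracting Impulses Can Destabilize}\label{S.counter}

Resets are known to be able to destabilize a stable loop~\cite{BB12}. The next example shows that this happens for Hybrid-EI even when the impulses contract the whole state and $\theta$ and $h$ are arbitrarily small. Let
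\begin{equation}\label{counter}
\dot x(t)=b(t)\,x(2\lfloor t/2\rfloor)+d(t),\qquad
b(t)=\begin{cases}-4,&t\in[2j,2j+1),\\ 3,&t\in[2j+1,2j+2).\end{cases}
\end{equation}
Here $\tau=2$, and $F$ is globally Lipschitz. We take the feedback to be zero, so that sampling errors play no role. Without impulses, $x(2j+2)=\int_{2j}^{2j+2}d$ whenever $2j\ge t_0$, so the system is exponentially ISS.

\begin{proposition}\label{P.counter}
Let $\theta,h\in(0,1/4]$, $G(x)=(1-\theta^2)\max\{x,0\}$, $d=0$, $t_0=0$ and $\varphi\equiv1$. Under Hybrid-EI, the solution of~\eqref{counter} satisfies $x(2j)\ge(3/2)^j$ for all $j\ge0$.
\end{proposition}

\begin{proof}
Suppose that $x(2j)=A>0$. On $[2j,2j+1)$ the slope is $-4A$, and impulses do not increase a positive state. So $x$ reaches zero by time $2j+1/4$. On the closure of a regular interval $\hat x$ has no zero, because $0<|x(t_i)|\le(1+\theta)|\hat x|$ there. Hence an impulse resets the state to zero by time $2j+1/2$.

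An interval that starts from the zero state is an impulse interval, so the resets repeat every $h$ time units. The first update time $t'\ge2j+1$ therefore satisfies $t'<2j+1+h$ and $x(t')\ge0$.

From $t'$ to $2j+2$ the slope is $3A$, and the state is nonnegative. There are at most $1/h$ impulses in $(t',2j+2]$. By Lemma~\ref{L.loc}, each lowers the state by at most $\theta^2\cdot3Ah/\theta$. Hence $x(2j+2)\ge3A(1-h-\theta)\ge3A/2$.
\end{proof}

For $h\le\theta^2/8$, conditions (i)--(iii) hold in this example with $V=|x|$, $q=2$, $\bar c=8$ and $\rho=1-\theta^2$. So Theorem~\ref{Th.ZG} becomes false if Assumption~\ref{A1} is weakened to exponential ISS of the continuous closed loop.

\begin{remark}
Pausing can also destabilize a linear time-invariant equation. Define the averaging operators $(A_rx)(t)=\int_{-1/2}^{1/2}x(t-r+s)\,ds$, and let
\[
\mathcal P=(I-0.9A_{35})(I+0.9A_5)^7 .
\]
The derivative of $A_rx$ is a difference of two delayed values of $x$, so $\frac{d}{dt}\mathcal Px=0$ is a retarded equation. The transfer functions of $A_5$ and $A_{35}$ have modulus at most $1$ in the right half-plane. Hence no characteristic root has a positive real part.

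Let $\psi(t)=\cos\pi t$ for $|t|\le1/2$ and $\psi=0$ elsewhere. Put $y(t)=\sum_{j\in\mathbb Z}\Lambda^j\psi(t-40j)$ with $\Lambda=11.34/\pi^2>1$. Apart from $I$ and $-5.67A_{35}A_5$, every term in the expansion of $\mathcal P$ has a kernel of half-width at most $4$, centered at distance at least $5$ from $40\mathbb Z$. Applied to $y$, those terms vanish on $\{y\ne0\}$. On $(-1/2,1/2)$ the even function $A_0^2\psi$ has second derivative $-2\psi$, so it equals $2\psi/\pi^2$ plus a constant. By the choice of $\Lambda$, the function $\mathcal Py$ is constant on each component of $\{y\ne0\}$. Thus $y$ is a paused solution.

For $0<\epsilon<(\ln\Lambda)/40$, the substitution $\tilde x=e^{-\epsilon t}x$ gives a time-invariant retarded equation whose characteristic roots have real parts at most $-\epsilon$. This equation is exponentially stable~\cite[Chapter~7]{HVL}, yet it has the unbounded paused solution $e^{-\epsilon t}y$.
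\end{remark}

\section{Conclusions}\label{Sec5}

The impulses of Hybrid-EI fire only near the origin. With a Razumikhin function and suitable growth bounds, they need not contract. For dynamics that are Lipschitz on bounded sets, their worst-case effect in the limit of small thresholds and dwell times is described exactly by the paused system. Two questions remain open here. One is to find a finite test for stability of the paused system in the linear time-invariant case. The other is to determine the exact condition when the jumps are restricted to the range of a matrix $B$ of rank less than $n$.

\end{document}
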